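# Index Coding with Few Side Information Repositories: The Optimal Linear Rate for Five Helpers and a Nonlinear Gain for Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $n$ users with distinct requests. Each user is attached to one of $k$ caching helpers and uses that helper's cache as side information. Shanmugam, Dimakis and Caire showed that the best XOR coloring scheme is efficiently computable for constant $k$. We study the optimal broadcast rate itself, for arbitrary $n$ and arbitrary caches. For $k=5$, the optimal vector linear rate is the value of an explicit linear program of constant size, the same over every finite field. The integer version of this program gives the minrank over every algebraically closed field. For $k\le4$, linear codes are optimal among all codes. For $k=6$, we give an instance with optimal rate $30$ on which every linear code has rate at least $91/3$, and we show that no finite linear program describes the optimal rate as a function of the packet counts. Whether nonlinear codes help at $k=5$ remains open.

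## I. Introduction

In the femtocaching architecture [2], helpers near the users store popular files. A helper is useful even after a cache miss, because its contents let nearby users cancel unwanted packets from a coded broadcast. Minimizing the length of that broadcast is an index coding problem [3].

Shanmugam, Dimakis and Caire [1] observed that these instances are special: there are many users, but only $k$ different side information sets. They solved the binary scalar linear problem for $k=2$, and for $k=3$ after discarding one-directional side information. For larger $k$ they optimized over coloring schemes, and asked whether optimal linear codes are also tractable.

**Prior Work:** The capacity of index coding is known for five *messages* [4], and linear codes attain it [5]. Five *helpers* give a much larger problem, with 80 classes of messages. The three-user computation broadcast theorem of Yao and Jafar [6] covers $k\le3$ and is the closest exact result we know.

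Vector linear codes are insufficient in general [7], and Sharififar, Sadeghi and Aboutorab [8] gave an example with 36 users and distinct requests. Shannon inequalities are also insufficient [9]. For network coding, Chan and Grant [10] derived nonlinear gains and non-polyhedral rate regions from the corresponding properties of entropy.

**Our Contributions:** The main result is Theorem 2, which determines the optimal linear rate for five helpers. Its linear program extends the fractional coloring program of [1] by allowing negative multiplicities and adding six variables. The proof replaces any five subspaces by an explicit configuration that is at least as useful for coding.

Theorem 1 shows that for $k\le4$ the same program gives the optimal rate among all codes. Theorems 3 and 4 show that at $k=6$ linear codes can be suboptimal and no such program exists for unrestricted codes. Thus the least number of helpers that requires nonlinear coding is five or six. We do not decide which.

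## II. Problem Definition

**Problem 1** (*Index Coding with Disjoint Helpers* [1]). Each of $n$ users requests a different packet from a finite alphabet $\Sigma$ and is attached to one helper in $[k]$. A helper stores an arbitrary set of packets not requested by its own users. Every user must decode without error from the broadcast and its helper's cache.

The rate of a code is $\log_{|\Sigma|}$ of the number of possible broadcasts, and $\beta$ is the infimum of the rates. For a finite field $\mathbb F$, $\beta_{\mathbb F}$ is the infimum over $\mathbb F$-linear codes with $\Sigma=\mathbb F^p$, $p\ge1$. The *minrank* over any field is the least length of a linear code with $p=1$.

The *type* of a packet is the set consisting of the helper where it is requested and the helpers that store it. Let $\mathcal E$ be the family of nonempty subsets of $[k]$, and put $\mathcal E_j=\{S\in\mathcal E:j\in S\}$.

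Let $w_{j,S}$ count the packets of type $S$ requested at helper $j$, and let $w_S=\sum_jw_{j,S}$. Helper $j\in S$ then stores $u_{j,S}=w_S-w_{j,S}$ packets of type $S$.

For a vector $x$ indexed by types, write $x(G)=\sum_{S\in G}x_S$, and define $w_j(G)$ and $u_j(G)$ likewise. For $G\subseteq\mathcal E_j$, write $G^c=\mathcal E_j\setminus G$. An *up-set* is a family closed under supersets, and ${\uparrow}S$ is the family of supersets of $S$. Finally, $t^\pm=\max(\pm t,0)$.

**Definition 1.** A *system* assigns to each type either a finite random variable $X_S$ (all jointly distributed) or a subspace $L_S$ of a common finite-dimensional space. Its rank $h(G)$ is the joint entropy of $(X_S)_{S\in G}$ in a fixed base, or the dimension of $L_G=\sum_{S\in G}L_S$. Put $h(G'|G)=h(G\cup G')-h(G)$. The system is *feasible for $u$* if
$$h(\mathcal E_j|G)\le u_j(G^c)\qquad\text{for all } j \text{ and all } G\subseteq\mathcal E_j.\tag{1}$$

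The following lemma is a form of the known duality between index codes and storage codes [11], [12], combined with random binning [13].

**Lemma 1.** (a) A code of rate $r$ gives a system feasible for $u$ with $h(\mathcal E)\ge n-r$. A linear code with packet length $p$ gives a subspace system feasible for $pu$ with $h(\mathcal E)\ge p(n-r)$.

(b) If a system of random variables, with entropy in bits, is feasible for $u$, then $\beta\le n-h(\mathcal E)$.

*Proof.* (a) Draw the packets uniformly from a largest fiber of the encoder. Let $X_S$ be the packets of type $S$, and use base $|\Sigma|$. On a fiber, the packets stored at $j$ determine those requested at $j$. So the variables in $G$ and $u_j(G^c)$ further packets determine all variables in $\mathcal E_j$.

For a linear code, let $L_S$ be spanned by the coordinate functionals of type $S$ on the kernel of the encoder. The same argument applies.

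Part (b) is proved in the appendix. ∎

**Lemma 2.** Let $\mathbb F$ be algebraically closed. Suppose a subspace system and an integer vector $x$, of any signs, satisfy
$$h(\mathcal E_j|G)+x(G^c)\le u_j(G^c)\qquad\text{for all } j\text{ and all up-sets }G\subseteq\mathcal E_j.\tag{2}$$
Then the minrank over $\mathbb F$ is at most $n-h(\mathcal E)-x(\mathcal E)$.

*Proof.* Add $x_S^+$ new independent dimensions to each $L_S$, and then replace each $L_S$ by $L_{\uparrow S}$. The new system is feasible for the weights $u_{j,S}+x_S^-$.

We remove the excess weights one unit of one type $S$ at a time, losing at most one dimension each time. If $L_S\neq0$, take the quotient by a vector of $L_S$ that lies in no $L_G$ with $L_S\not\subseteq L_G$. No value $h(\mathcal E_j|G)$ increases. Consider a constraint with $S\in G^c$. If $L_S\not\subseteq L_G$, its left side drops by one. Otherwise, the reduced constraint follows from the one for $G\cup\{S\}$.

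We end with a system feasible for $u$, of dimension $d\ge h(\mathcal E)+x(\mathcal E)$.

For each packet $e$ of type $S$, choose a generic $v_e\in L_S$. Rado's theorem [14] says that generic vectors chosen from subspaces $U_1,\dots,U_t$ have rank $\min_{J\subseteq[t]}(\dim\sum_{i\in J}U_i+t-|J|)$. By (1), the vectors stored at $j$ therefore span $L_{\mathcal E_j}$.

So each $v_e$ requested at $j$ equals $\sum a_{ee'}v_{e'}$, summed over packets $e'$ stored at $j$. The matrix $I-(a_{ee'})$ has rank at most $n-d$. Broadcasting a basis of its rows, applied to the packets, serves every user. ∎

Splitting each packet into $p$ parts replaces $u$ by $pu$. Also, a code over the algebraic closure of a finite field $\mathbb F$ is defined over a finite extension, so it is a vector linear code over $\mathbb F$. Hence Lemma 2 bounds $\beta_{\mathbb F}$ even when $x$ is rational and subspace systems are combined with nonnegative rational multiplicities.

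## III. $k\le4$ Helpers Case

**Theorem 1.** If $k\le4$, then $\beta=\beta_{\mathbb F}$ for every finite field $\mathbb F$.

*Proof.* Adding empty helpers, assume $k=4$. By Lemma 1(a), it suffices to show $\beta_{\mathbb F}\le n-h(\mathcal E)$ for every feasible system.

Let $\Omega$ be the family of types of size at least three, and write $\bar\imath=[4]\setminus\{i\}$. Put
$$x_{\bar\imath}=h(\{\bar\imath\}|\mathcal E_i),\qquad x_{[4]}=h(\Omega)-\sum_ix_{\bar\imath},$$
and $x_S=0$ otherwise. For every up-set $G\subseteq\mathcal E_j$,
$$h(\mathcal E_j|G)\ge x(G^c)+h(\mathcal E_j|G\cup\Omega).\tag{3}$$
For $G=\emptyset$ this is an identity, since $x(\mathcal E_j)=h(\Omega)-h(\Omega|\mathcal E_j)$. Otherwise $[4]\in G$. If $\bar\imath\in G^c$, then $G$ and all other triples lie in $\mathcal E_i$, so (3) follows from the chain rule.

Fix $j$. For $J\subseteq[4]\setminus\{j\}$, let $f(J)$ be the minimum of $u_j(G^c)-x(G^c)$ over up-sets $G\subseteq\mathcal E_j$ containing no $\{j,a\}$ with $a\in J$. Let
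$$g(J)=h\big(\mathcal E_j\,\big|\,\Omega\cup\{\{j,a\}:a\notin J,\ a\ne j\}\big).$$
Then $f$ is submodular, $g$ is supermodular, and $0\le g\le f$ by (1) and (3). Both vanish at $\emptyset$; for $g$ this uses $u_{j,\{j\}}=0$. Frank's separation theorem [15] places an additive function between any such pair. So there are $c_{ja}\ge0$ with $g(J)\le\sum_{a\in J}c_{ja}\le f(J)$.

For every ordering of the helpers, the chain rule gives
$$h(\mathcal E|\Omega)\le\sum_{j\text{ before }a}c_{ja}.$$
So every feedback arc set of the digraph with weights $c_{ja}$ has weight at least $h(\mathcal E|\Omega)$. This digraph has four vertices and is planar. By the Lucchesi–Younger theorem [16], the minimum weight of a feedback arc set in a planar digraph equals the maximum value of a fractional packing of directed cycles. Let $(t_\gamma)$ be a maximum packing.

For a cycle $\gamma$, assign one common line to the types $\{j,a\}$ with $(j,a)\in\gamma$. This system has $h_\gamma(\mathcal E)=1$. Also $h_\gamma(\mathcal E_j|G)=0$ unless $\gamma$ has an arc $(j,a)$ with $\{j,a\}\notin G$. Therefore
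$$\sum_\gamma t_\gamma h_\gamma(\mathcal E_j|G)+x(G^c)\le u_j(G^c)$$
for all up-sets $G\subseteq\mathcal E_j$, while $\sum t_\gamma+x(\mathcal E)\ge h(\mathcal E)$. The displayed constraints on $(t,x)$ have integer data, so their rational solutions are dense. Lemma 2 completes the proof. ∎

## IV. $k=5$ Helpers Case: Linear Programming Formulation

We use six variables, $s_1,\dots,s_5\ge0$ and $\delta\in\mathbb R$, and set
$$\sigma_j=\delta-s_j,\qquad m_{ja}=s_j+s_a-\delta=s_a-\sigma_j.$$

**Definition 2.** For an up-set $G\subsetneq\mathcal E_j$, let $\Gamma$ be the graph on the other four helpers in which $ab$ is an edge when $\{j,a,b\}\in G$. Let $Y=\{a:\{j,a\}\in G\}$. Every vertex of $Y$ has degree three in $\Gamma$. Let $U$ be the set of remaining vertices of degree three.

If $\Gamma$ is not complete, put
$$\Phi_j(G)=\sum_{a\in U}m_{ja}^+\;+\;\sigma_j^-\cdot\mathbf 1[\Gamma\text{ is a 4-cycle}].$$
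If $\Gamma$ is complete, let $\Phi_j(G)$ be the largest of the numbers
$$\sigma_j+\sum_{a\in U}m_{ja}\qquad\text{and}\qquad\sum_{a\in U'}m_{ja}\quad(U'\subsetneq U).$$
Finally, put $\Phi_j(\mathcal E_j)=0$.

Each $\Phi_j(G)$ is a maximum of linear forms. So the following is a linear program of constant size:
$$\begin{aligned}\min\quad&y(\mathcal E)-\delta\\ \text{subject to}\quad&y(G^c)\ge w_j(G^c)+\Phi_j(G)\quad\text{for all }j\text{ and all up-sets }G\subseteq\mathcal E_j,\\&y\in\mathbb R^{\mathcal E},\quad s\ge0,\quad\delta\in\mathbb R.\end{aligned}\tag{4}$$

With $s=0$, $\delta=0$ and $y\ge0$, this is vector XOR coloring. There $y_S$ counts the transmissions shared by the helpers in $S$, and the constraints are Hall's conditions.

### A. A normal form for five subspaces

Given subspaces $Z_1,\dots,Z_5$ of a space $V$, put $L_S=\bigcap_{j\in S}Z_j$. Define integers $x_S$ by $x({\uparrow}S)=\dim L_S$. The *defect* of an up-set $G\subseteq\mathcal E$ is
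$$N(G)=x(G)-h(G).$$
The defect is supermodular. By the dimension formula, it vanishes on up-sets with at most two minimal members. In particular, for up-sets $G\subseteq\mathcal E_j$,
$$h(\mathcal E_j|G)=x(G^c)+N(G).\tag{5}$$

Write $\mathcal E_J=\bigcup_{a\in J}\mathcal E_a$. For $j\notin J$, supermodularity gives
$$N(\mathcal E_{J\cup\{j\}})\ge N(\mathcal E_J)-N(\mathcal E_j\cap\mathcal E_J).\tag{6}$$
Equality holds exactly when $Z_j\cap\sum_{a\in J}Z_a=\sum_{a\in J}(Z_j\cap Z_a)$.

**Lemma 3.** Any five subspaces can be replaced, without increasing any defect, by five subspaces for which (6) is always an equality and any four intersect in zero.

*Proof.* Suppose (6) is strict for $(j,J)$. Choose a functional $f_j$ on $Z_j$ that vanishes on $\sum_{a\in J}(Z_j\cap Z_a)$ but not on $Z_j\cap\sum_{a\in J}Z_a$. Put $f_a=0$ for $a\in J$, and let $R=[5]\setminus(J\cup\{j\})$. In $V\oplus\mathbb F$, let $Z_i'$ be the graph of $f_i$ for $i\notin R$, and let $Z_i'=Z_i\oplus\mathbb F$ for $i\in R$.

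The functionals agree on pairwise intersections. Hence $L_S'=L_S\oplus\mathbb F$ when $S\subseteq R$, and otherwise $L_S'$ projects isomorphically onto $L_S$. So the only change in $x$ is that $x_R$ increases by one, if $R\ne\emptyset$.

Each $L_G'$ projects onto $L_G$, and it contains the new line when $R\in G$. Thus no defect increases. For $G=\mathcal E_{J\cup\{j\}}$ we have $R\notin G$, but $L_G'$ contains the new line by the choice of $f_j$. So this defect drops by one.

The process terminates. Indeed, iterating (6) bounds each $N(\mathcal E_J)$ below by minus a sum of defects, and those defects never increase.

Now suppose $v\ne0$ lies in at least four subspaces. Choose a hyperplane $V_0\not\ni v$, containing the fifth subspace if that subspace misses $v$. Then $Z_i=(Z_i\cap V_0)\oplus(Z_i\cap\mathbb Fv)$ for every $i$. A one-dimensional system has all defects zero, so passing to $Z_i\cap V_0$ changes no defect. Repeat until no such $v$ remains. ∎

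**Lemma 4.** For any five subspaces there are integers $s\ge0$ and $\delta\ge-N(\mathcal E)$ such that $\Phi_j(G)\le N(G)$ for all $j$ and all up-sets $G\subseteq\mathcal E_j$.

*Proof.* We may assume the normal form of Lemma 3. Put $\delta=-N(\mathcal E)$ and $s_a=-N(\mathcal E_{[5]\setminus\{a\}})$. Fix $j$, and let
$$G_*=\mathcal E_j\setminus\{\{j\}\},\qquad G_a=G_*\setminus\{\{j,a\}\}.$$
Equality in (6) gives $N(\mathcal E_J)=0$ for $|J|\le3$, and then
$$N(G_a)=s_a,\qquad N(G_*)=\sigma_j.$$

Write $b,c,d$ for the helpers other than $j,a$. The family $G_a$ is the union of ${\uparrow}\{j,b\}\cup{\uparrow}\{j,c\}$ and ${\uparrow}\{j,d\}$. These two up-sets and their intersection have defect zero, so $s_a\ge0$.

Since fourfold intersections vanish, $x_S=\dim L_S$ for $|S|\ge3$. Hence adding types of size at least three to an up-set cannot decrease its defect.

Let $G_a'=G_a\cap{\uparrow}\{j,a\}$. It contains only such types, so $N(G_a')\ge0$. Since $G_a\cup{\uparrow}\{j,a\}=G_*$, we also have $N(G_a')\ge s_a-\sigma_j$. Thus $N(G_a')\ge m_{ja}^+$.

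Now take $G\subsetneq\mathcal E_j$. It contains the *piece* ${\uparrow}\{j,a\}$ for each $a\in Y$, and the piece $G_a'$ for each $a\in U$. A piece meets the union of at most two other pieces in an up-set with at most two minimal members. By supermodularity, the union of at most three pieces has defect at least the sum of their defects.

Suppose $\Gamma$ is not complete. Then there are at most two pieces, and the rest of $G$ consists of types of size at least three. So $N(G)\ge\sum_{a\in U}m_{ja}^+$.

If $\Gamma$ is the 4-cycle with sides $\{a,b\}$ and $\{c,d\}$, then $U=\emptyset$ and
$$G=({\uparrow}\{j,a\}\cup{\uparrow}\{j,b\})\cap({\uparrow}\{j,c\}\cup{\uparrow}\{j,d\}).$$
These two up-sets have union $G_*$, so also $N(G)\ge-\sigma_j$.

Suppose $\Gamma$ is complete. For $U'\subsetneq U$, omit the piece of one vertex in $U\setminus U'$. The other three give $N(G)\ge\sum_{a\in U'}m_{ja}$.

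Finally, $G$ arises from $G_*$ by intersecting successively with $G_a$ for $a\in U$. At each step the union of the two families is $G_*$, so the defect changes by at least $s_a-\sigma_j$. Hence $N(G)\ge\sigma_j+\sum_{a\in U}m_{ja}$. ∎

### B. Matching constructions

**Lemma 5.** Over an infinite field, for all integers $s\ge0$ and $\delta$, there are a subspace system and an integer vector $z$ such that
$$h(\mathcal E)=z(\mathcal E)+\delta,\qquad h(\mathcal E_j|G)\le z(G^c)+\Phi_j(G)$$
for all $j$ and all up-sets $G\subseteq\mathcal E_j$.

*Proof.* When $\Gamma$ is complete, Definition 2 can be rewritten as
$$\Phi_j(G)=\sum_{a\in U}m_{ja}^+-\sigma_j^-+\Big(\sigma_j^+-\sum_{a\in U}m_{ja}^-\Big)^+.\tag{7}$$
For $\sigma_j\ge0$, both expressions equal $\max(\sigma_j+\sum_Um_{ja},\sum_Um_{ja}^+)$. For $\sigma_j<0$, both equal $\sigma_j+\sum_Um_{ja}$, because $m_{ja}\ge-\sigma_j$.

With $e_i$ the unit vectors and the minimum taken coordinatewise, decompose
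$$(s,\delta)=\begin{cases}\sum_is_i\,(e_i,0)+|\delta|\,(0,-1),&\delta<0,\\[2pt] \sum_i(s_i-\delta)^+(e_i,0)+(\min(s,\delta),\delta),&\delta\ge0.\end{cases}$$
No two summands contribute opposite signs to any $\sigma_j$ or $m_{ja}$. Only the summand $(\min(s,\delta),\delta)$ can have $\sigma_j>0$ or $m_{ja}<0$. So every $\Phi_j(G)$ is additive over this decomposition. By taking direct sums, it suffices to treat three cases.

*Case 1: $(s,\delta)=(0,-1)$.* Let $V$ be the sum-zero subspace of $\mathbb F^5$, and let $Z_j=\{v\in V:v_j=0\}$. Use the intersections $L_S$ and take $z=x$. Here $x_S=1,-1,1$ for $|S|=1,2,3$, and $x_S=0$ otherwise. So $h(\mathcal E)=4=x(\mathcal E)-1$.

At helper $j$, the edge $ab$ corresponds to the vector $e_c-e_d$. For $G\subsetneq\mathcal E_j$, the vectors of the edges of $\Gamma$ span $L_G$, and $N(G)$ is their nullity minus $|Y|$. The nullity is $3$ if $\Gamma$ is complete. Otherwise it is the number of vertices of degree three, plus one for a 4-cycle. Since $\sigma_j=-1$ and $m_{ja}=1$, this gives $N(G)=\Phi_j(G)$. Now apply (5).

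*Case 2: $(s,\delta)=(e_i,0)$.* Let $Z_i$ be the sum-zero subspace of $\mathbb F^{[5]\setminus\{i\}}$, and let $Z_j=\{v\in Z_i:v_j=0\}$ for $j\ne i$. Take $z=x$. This vector agrees with that of Case 1 on $\mathcal E_i$ and vanishes elsewhere, so $h(\mathcal E)=3=x(\mathcal E)$.

Helper $i$ is treated as in Case 1. For $j\ne i$, the plane $Z_j$ contains three distinct lines $L_{\{j,i,a\}}$, and $N(G)=\mathbf 1[i\in U]=\Phi_j(G)$.

*Case 3: $0\le s_j\le\delta$ for all $j$.* Take generic subspaces $T_j\subseteq T=\mathbb F^\delta$ of dimensions $s_j$. Put
$$M_{\{j\}}=T/T_j,\qquad M_{\{j,a\}}=T_j\cap T_a,$$
and $M_S=0$ for larger $S$. The dimensions $\mu_S$ of these spaces are $\sigma_j$, $m_{ja}^+$ and $0$.

Map $T$ to each $M_{\{j\}}$ by the quotient map and to each $M_{\{j,a\}}$ by any projection onto it. Then:

$(*)$ An element of $T$ that maps to zero in $M_{\{c\}}$, $M_{\{d\}}$ and $M_{\{c,d\}}$ is zero.

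Let $W_S$ be $\bigoplus_{S'\subseteq S}M_{S'}$ modulo the image of $T$, and let $q_S=\dim W_S$. The natural maps $W_{[5]}\to W_S$ embed $W_{[5]}$ diagonally in $\bigoplus_SW_S$. Let $V$ be the quotient by this diagonal, and let $L_S$ be the image of $W_S$ in $V$. Put $z=q-\mu$. By $(*)$, $\dim W_{[5]}=\mu(\mathcal E)-\delta$, so $h(\mathcal E)=z(\mathcal E)+\delta$.

An element of $\bigoplus_{S\ni j}M_S$ maps to zero in every $W_S$ with $j\notin S$. It therefore gives a relation among the $L_S$ with $S\in\mathcal E_j$. Hence
$$h(\mathcal E_j|G)\le q(G^c)-\mu(\mathcal E_j)+\kappa,$$
where $\kappa$ is the dimension of the kernel of $\bigoplus_{S\ni j}M_S\to\bigoplus_{S\in G^c}W_S$.

It remains to show $\kappa\le\mu(G)+\Phi_j(G)$, which is immediate for $G=\mathcal E_j$. Otherwise $\mu(G)=\sum_{a\in Y}m_{ja}^+$. Let $v$ lie in the kernel. For each $S\in G^c$, some $\tau\in T$ agrees with $v$ in all components $M_{S'}$ with $S'\subseteq S$.

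If $cd$ is not an edge of $\Gamma$, take $S=\{j,c,d\}$. By $(*)$, $\tau=0$, so $v$ vanishes in $M_{\{j\}}$, $M_{\{j,c\}}$ and $M_{\{j,d\}}$. Thus, when $\Gamma$ is not complete, $\kappa\le\sum_{a\in Y\cup U}m_{ja}^+$, as required.

If $\Gamma$ is complete, take $S=\{j,a\}$ for $a\in U$. Then $\tau\in T_a$, so the $M_{\{j\}}$ component of $v$ lies in $(T_a+T_j)/T_j$. These are generic subspaces of $M_{\{j\}}$ of codimensions $m_{ja}^-$. Therefore
$$\kappa\le\sum_{a\ne j}m_{ja}^++\Big(\sigma_j-\sum_{a\in U}m_{ja}^-\Big)^+,$$
which equals $\mu(G)+\Phi_j(G)$ by (7). ∎

### C. The optimal linear rate

**Theorem 2.** For $k\le5$ and every finite field $\mathbb F$, $\beta_{\mathbb F}$ equals the optimum of (4). Over every algebraically closed field, the minrank equals the optimum of (4) with integer variables.

*Proof.* Assume $k=5$ by adding empty helpers. A linear code of rate $r$ and packet length $p$ gives a subspace system by Lemma 1(a). Put $Z_j=L_{\mathcal E_j}$ and enlarge each $L_S$ to $\bigcap_{j\in S}Z_j$. This preserves feasibility and $h(\mathcal E)$. By (5) and Lemma 4,
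$$x(G^c)+\Phi_j(G)\le p\,u_j(G^c),\qquad x(\mathcal E)+\delta\ge p(n-r).$$
So $y_S=w_S-x_S/p$, with $s/p$ and $\delta/p$, is a solution of (4) of value at most $r$. It is integral when $p=1$.

Conversely, take an integer solution of (4) and the system from Lemma 5. The vector $x_S=w_S-y_S-z_S$ satisfies (2). Lemma 2 gives a code of length at most $y(\mathcal E)-\delta$. Rational solutions are handled by splitting packets. ∎

After one pass to count packet types, computing $\beta_{\mathbb F}$ requires only a linear program of constant size. The integer version has a fixed number of variables, so it is solvable in time polynomial in $\log n$ [17].

**Remark:** Label the helpers by $\mathbb Z_5$. Let the users at helper $j$ request two packets stored at both $j\pm1$ and two stored at both $j\pm2$. No XOR serves three of these 20 users, so vector XOR coloring needs 10 transmissions. Taking $s_j=\delta=1$, with $y_S=1$ on pairs and $y_S=0$ elsewhere, gives a solution of (4) of value 9.

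## V. $k=6$ Helpers Case

We use only six types:
$$A=\{1,2,4,6\},\quad B=\{1,3,5,6\},\quad C=\{2,3,6\},\quad D=\{4,5,6\},\quad P=\{2,5,6\},\quad Q=\{3,4,6\}.$$
The same letters denote the corresponding variables, and all other variables are constant. Helpers $1,\dots,5$ involve $AB$, $ACP$, $BCQ$, $ADQ$ and $BDP$, respectively. Helper 6 involves all six. Define
$$\Delta_1=I(A;B|C)+I(A;B|D)+I(C;D)-I(A;B),\qquad \Delta_2=I(A;B|D)+I(A;D|B),$$
and
$$\begin{aligned}\ell_1(u)={}&u_1(A)+u_2(CP)+u_3(BCQ)+u_4(ADQ)+u_5(BDP)\\&+u_6(ABPQ)+u_4(D)+u_2(C),\\ \ell_2(u)={}&u_4(ADQ)+u_5(BP)+u_1(A)+u_5(BDP)+2u_2(C)+u_3(Q).\end{aligned}$$

**Lemma 6.** Every feasible system on these types satisfies
$$\Delta_1\le\ell_1(u)-3h(\mathcal E),\qquad\Delta_2\le\ell_2(u)-2h(\mathcal E).$$

*Proof.* Use the bounds $I(A;B|C)\le I(AP;BQ|C)$, $I(A;B|D)\le I(AQ;BP|D)$ and $I(A;D|B)\le I(A;DP|B)$. Expanding gives
$$\begin{aligned}\Delta_1\le{}&h(A|B)+h(CP|A)+h(BCQ)+h(ADQ)+h(BDP)\\&-h(CD)-h(ABCPQ)-h(ABDPQ),\\ \Delta_2\le{}&h(ADQ)+h(BP|D)+h(A|B)+h(BDP)-h(ABDPQ)-h(ABDP).\end{aligned}$$
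Each positive term is bounded directly by (1). For the negative terms, (1) gives
$$\begin{aligned}h(\mathcal E|CD)&\le u_6(ABPQ),\\ h(\mathcal E|ABCPQ)&\le h(D|AQ)\le u_4(D),\\ h(\mathcal E|ABDPQ)&\le h(C|AP)\le u_2(C),\\ h(\mathcal E|ABDP)&\le h(C|AP)+h(Q|BC)\le u_2(C)+u_3(Q).\end{aligned}$$
Substituting proves both claims. ∎

For independent bits $C,D$, put
$$A=C\wedge D,\quad B=C\vee D,\quad P=A\oplus C=B\oplus D,\quad Q=A\oplus D=B\oplus C.\tag{8}$$
The first four variables are a classical violation of Ingleton's inequality; see [19], [20]. The shared bits $P$ and $Q$ are what allow six helpers to use this violation.

**Theorem 3.** There is an instance with six helpers for which $\beta=30$, while $\beta_{\mathbb F}\ge91/3$ for every finite field $\mathbb F$.

*Proof.* Take the following $n=71$ requests.

| Helper | Packets requested by its users |
|---|---|
| 1 | 1 of type $A$ |
| 2 and 3 | 10 of type $C$ each |
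| 4 and 5 | 10 of type $D$ each |
| 6 | 8 of type $A$, 8 of type $B$, 7 of type $P$, 7 of type $Q$ |

Here $\ell_1(u)=8+17+25+26+25+1+10+10=122$. Ingleton's inequality [18] states that $\Delta_1\ge0$ for subspaces. Lemmas 1(a) and 6 therefore give $\beta_{\mathbb F}\ge71-122/3=91/3$.

For the nonlinear code, take ten independent copies of (8) with fair bits. Append $1$, $10$ and $10$ further independent fair bits to $A$, $C$ and $D$. The total entropy is $41$ bits.

Subtract the appended bits from both sides of (1). Helper 6 is left with weight $10$ on each of $C$ and $D$, which determine everything, so its constraints hold. Helpers $1,\dots,5$ are left with weights $8$ and $7$ on the pairs
$$(B,A),\quad(A,P),\quad(B,Q),\quad(A,Q),\quad(B,P).$$
Each pair determines that helper's variables.

The bits $A,\neg B,P,Q$ are the indicators of four equally likely outcomes. Any two have joint entropy $3/2$ and conditional entropy $\frac34\log_23-\frac12<0.7$. So (1) holds, and Lemma 1(b) gives $\beta\le71-41=30$. The users at helper 6 need 30 packets that it does not store, so $\beta=30$. ∎

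The optimum of a fixed linear program with $w$ on its right-hand side, such as (4), is a maximum of finitely many linear functions of $w$. The next proof transfers Matúš's non-polyhedrality argument [20], in the geometric form of Kaced and Romashchenko [21], to six helpers.

**Theorem 4.** For $k=6$, $\beta$ is not a maximum of finitely many linear functions of the counts $w_{j,S}$.

*Proof.* Suppose it is. Restrict to the six types above, and extend $n-\beta$ by the assumed formula to a function $\varphi(w)$ of real $w\ge0$. Then
$$\mathcal P=\{(w,\eta):w\ge0,\ \eta\le\varphi(w),\ u_4(ADQ)\le11\}$$
is a polyhedron. Put $\xi=\ell_1(u)-3\eta$ and $\zeta=\ell_2(u)-2\eta$.

Matúš proved that all finite random variables satisfy
$$\Delta_1+\frac1t I(B;D|A)+\frac{t+1}2\Delta_2\ge0\qquad(t=1,2,\dots).$$
This is series (iii) in the proof of [21, Theorem 2], with two variables identified. In a feasible system, $I(B;D|A)\le u_4(ADQ)$. Lemmas 1(a) and 6, with scaling and continuity, show that on $\mathcal P$,
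$$\zeta\ge0,\qquad\xi+\frac{11}t+\frac{t+1}2\zeta\ge0\quad\text{for all }t.$$

The image of $\mathcal P$ in the $(\xi,\zeta)$ plane is generated by finitely many points and rays. By these inequalities, every generator with $\zeta=0$ has $\xi\ge0$. Hence there is a constant $K$ such that
$$\xi\ge-K\zeta\quad\text{on }\mathcal P.\tag{9}$$

Now use (8) with $D$ fair and $\Pr[C=1]=\varepsilon$. For helpers $1,\dots,6$, order their variables as
$$BA,\quad APC,\quad BCQ,\quad AQD,\quad DBP,\quad CDABPQ.$$
Let $u_{j,S}$ be the entropy of $S$ given the earlier variables in the order of helper $j$. The chain rule gives (1), and every step in Lemma 6 is an equality. Since $I(A;B|C)=I(A;B|D)=I(C;D)=0$, taking $\eta=h(\mathcal E)$ gives
$$\xi=-I(A;B),\qquad\zeta=I(A;D|B).$$

Append three independent fair bits to each variable. This adds $3$ to each $u_{j,S}$ and $18$ to $\eta$. It leaves $\xi$ and $\zeta$ unchanged, because each type has total coefficient $3$ in $\ell_1$ and $2$ in $\ell_2$.

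The new weights come from the counts
$$w_{j,S}=\frac{\sum_{i\in S}u_{i,S}}{|S|-1}-u_{j,S}\ge\frac3{|S|-1}-1\ge0,$$
and they satisfy $u_4(ADQ)\le11$. Apply Lemma 1(b) to $t$ independent copies and the counts $\lceil tw\rceil$, and let $t\to\infty$. This gives $\eta\le\varphi(w)$, so the point lies in $\mathcal P$.

Since $A=1$ implies $B=1$,
$$I(A;B)\ge\frac\varepsilon2\log_2\frac2{1+\varepsilon}.$$
Given $B=0$, both $A$ and $D$ are constant. Given $B=1$, the events $A=1$ and $D=0$ are disjoint, and each has probability $\theta=\varepsilon/(1+\varepsilon)$. Thus
$$I(A;D|B)\le(1-2\theta)\log_2(1-2\theta)-2(1-\theta)\log_2(1-\theta)=O(\varepsilon^2).$$
This contradicts (9) for small $\varepsilon$. ∎

## VI. Conclusion

With at most five helpers, one linear program gives the optimal vector linear rate for all numbers of users, all caches and all finite fields. With at most four, it gives the optimal rate among all codes. With six, nonlinear codes can be strictly better, and the optimal rate has no finite linear programming description.

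The main remaining question is whether (4) also bounds nonlinear codes for five helpers. It would also be useful to determine the five-helper minrank over a prescribed small field, and to decide whether the optimal linear rate for six helpers is polyhedral.

## Appendix: Proof of Lemma 1(b)

Fix $\varepsilon>0$. Consider strongly typical sequences $\mathbf x=(\mathbf x_S)_S$ of length $t$, excluding symbols of probability zero. Put $p=\lceil(1+\varepsilon)t\rceil$. For each packet $e$ of type $S$, choose an independent uniformly random function $f_e$ from the values of $\mathbf x_S$ to $\mathbb F_2^p$.

Call $\mathbf x$ *good* if, for every $j$, its restriction to $\mathcal E_j$ is the only typical restriction consistent with the values $f_e(\mathbf x_S)$ of the packets stored at $j$.

Consider competing restrictions that agree with $\mathbf x$ exactly on $G\subsetneq\mathcal E_j$. There are at most $2^{t(h(\mathcal E_j|G)+o(1))}$ of them, and each is consistent with probability $2^{-p\,u_j(G^c)}$. If $u_j(G^c)=0$, then (1) shows that there are none. Otherwise, (1) makes the union bound tend to zero. So some choice of the functions leaves at least $2^{t(h(\mathcal E)-o(1))}$ good sequences.

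Distinct good sequences give distinct words $(f_e(\mathbf x_S))_e\in\mathbb F_2^{np}$. Let $\mathcal C$ be the set of these words. In $\mathcal C$, and in each of its translates, the packets stored at a helper determine those requested there.

A random choice of $O(np\,2^{np}/|\mathcal C|)$ translates covers $\mathbb F_2^{np}$ with positive probability. The base station broadcasts the index of a translate containing the actual packets. This is a zero-error code of rate at most $n-h(\mathcal E)/(1+\varepsilon)+o(1)$. Let $t\to\infty$ and then $\varepsilon\to0$. ∎
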